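# On Nondegenerate Multipliers for Higher Index State Constraints: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes and Fontes [LF08] state that, under a constraint qualification adapted to the index $k$ of a state constraint, the Maximum Principle holds with $\lambda+\mu((0,1])>0$. That statement cannot be proved at full strength, because it is false for every $k\ge1$. For $k=1$ it fails even with autonomous polynomial data. We show that it becomes true, for the same problem (fixed initial state, free final state, finite index) and the same constraint qualifications, if finiteness of $\mu$ is replaced by $\int t^k\,d\mu<\infty$. The weight $t^k$ is optimal. The original conclusion follows when $k=0$ and when the trajectory leaves the boundary immediately. The proof uses only the ordinary Maximum Principle, applied to a problem with one extra scalar variable, and needs no assumption on the initial contact times.

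**Keywords:** optimal control; maximum principle; degeneracy; higher order state constraints.

## 1 Introduction

We study the problem

$$
\begin{array}{lll}
(P)\quad\text{Minimize} & g(x(1)) &\\
\phantom{(P)\quad}\text{subject to} & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega(t) & \text{a.e. } t\in[0,1],\\
& x(0)=x_0, &\\
& h(x(t))\le 0 & \text{for all } t\in[0,1],
\end{array}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $h$ scalar. A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies all constraints except possibly the last. It is *admissible* if it also satisfies the last. Throughout, $(\bar x,\bar u)$ is a *strong local minimizer*: it is optimal among the admissible processes with $\|x-\bar x\|_\infty$ small. The standing hypotheses are those of [LF08].

- **H1** $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable for every $x$.
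- **H2** For a.e. $t$ and all $u\in\Omega(t)$, the map $f(t,\cdot,u)$ is $K$-Lipschitz on a ball of fixed radius about $\bar x(t)$.
- **H3** $g$ is locally Lipschitz.
- **H4** $\Omega$ has an $\mathcal L\times\mathcal B^m$ measurable graph.
- **H5** $h$ is of class $C^1$.

A *multiplier* consists of a number $\lambda\ge0$, a finite nonnegative Borel measure $\mu$ on $[0,1]$ and an absolutely continuous arc $p$ such that

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{1}$$

$$-q(1)\in\lambda\,\partial g(\bar x(1)),\tag{2}$$

$$\operatorname{supp}\mu\subset\{t:h(\bar x(t))=0\},\tag{3}$$

$$\bar u(t)\text{ maximizes }u\mapsto q(t)\cdot f(t,\bar x(t),u)\text{ over }\Omega(t)\quad\text{a.e.},\tag{4}$$

where

$$q(t)=p(t)+\int_{[0,t)}\nabla h(\bar x)\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}\nabla h(\bar x)\,d\mu.\tag{5}$$

The Maximum Principle (MP) provides a multiplier with $\lambda+\mu([0,1])>0$. Theorems 4.2 and 4.3 of [LF08] assert that, under the conditions recalled in Section 4, one can obtain

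$$\lambda+\mu((0,1])>0.\tag{6}$$

These theorems are false as stated. We prove them in the cases where they hold (Corollary 4.4) and refute them in the remaining case (Theorem 4.5). We also prove a corrected statement that covers all cases, in which $\mu$ may have infinite mass near $t=0$ (Theorem 4.3).

**Remark 1.1** In [LF08], condition (2) is printed without the minus sign. We use the standard sign. The counterexample in Theorem 4.5(b) works with either.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential, $N_C$ for the limiting normal cone, $\mathbb B$ for the closed unit ball and $|S|$ for the Lebesgue measure of $S$. The only result we take from optimal control is the ordinary MP.

**Theorem 2.1** ([Vin00, Theorem 9.3.1]) *In $(P)$, replace the initial condition by $x(0)\in C_0$, with $C_0$ closed. Replace the state constraint by $\gamma(t,x(t))\le0$, with $\gamma$ and $\gamma_x$ continuous. Under H1–H4, a strong local minimizer admits $(\lambda,\mu,p)$ satisfying (1)–(5), with $\gamma,\gamma_x$ in place of $h,\nabla h$, and*

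$$p(0)\in N_{C_0}(\bar x(0)),\qquad \lambda+\mu([0,1])>0.$$

The last condition is usually written $(\lambda,\mu,p)\ne0$. The two forms agree here, because $\lambda=0$ and $\mu=0$ force $p=0$ by (1), (2) and Gronwall's inequality.

Put $F(t,q)=\operatorname{co}\partial_x\big(q\cdot f(t,\bar x(t),\bar u(t))\big)$. This set is compact and convex, and the sum rule for generalized gradients [Cla83] gives

$$F(t,q')\subset F(t,q)+K|q'-q|\,\mathbb B,\qquad F(t,q)\subset K|q|\,\mathbb B.\tag{7}$$

The substitution $r=p+\int_{[0,1]}\nabla h(\bar x)\,d\mu$ turns (5) into

$$q(t)=r(t)-\int_{[t,1]}\nabla h(\bar x)\,d\mu\quad(0<t<1),\qquad q(1)=r(1).\tag{8}$$

This form makes sense even if $\mu$ has infinite mass near $0$.

**Definition 2.2** *An* extended multiplier *consists of $\lambda\ge0$, a nonnegative Borel measure $\mu$ on $(0,1]$ and a function $r:(0,1]\to\mathbb R^n$ with the following properties. On each $[\beta,1]$ with $\beta>0$, the measure $\mu$ is finite and $r$ is absolutely continuous. Conditions (1)–(4) hold with $\dot r$ in place of $\dot p$ and with $q$ given by (8).*

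**Remark 2.3** Every multiplier restricts to an extended multiplier. Conversely, take an extended multiplier with $\mu$ finite. By (7), (8) and Gronwall's inequality, $r$ is Lipschitz on $(0,1]$. Setting $\mu(\{0\})=0$ and undoing the substitution gives a multiplier.

## 3 Degeneracy at the Initial Time

Suppose $h(x_0)=0$. Take $\lambda=0$, the unit mass at $0$ for $\mu$, and $p\equiv-\nabla h(x_0)$. Then $q=0$ on $(0,1]$, so the MP holds along every admissible process. Condition (6) is designed to exclude this choice.

Nondegenerate principles are known when the control acts on the first derivative of $h(x(t))$. They rest on two kinds of constraint qualification. The first asks for a control that decreases $h$ faster than $\bar u$ does [FV94, FFV99]. The second asks for a control that points into the admissible region [AA97, RV00]. Further qualifications, including one of integral type, are studied in [LFP11, LFP13].

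Our proof borrows three ideas from this literature:

- modifying the problem on a short initial interval and letting the interval shrink [FV94, FFV99];
- switching there between $\bar u$ and the control given by the qualification [FFV99];
- repairing a constraint violation at a proportional cost, as in the neighbouring trajectory estimates used in [RV00].

What we add is a scalar variable $\theta\ge0$ that relaxes the constraint by a multiple of $\theta t^k$ near $t=0$. Its transversality condition is precisely the estimate that prevents degeneracy in the limit. As a result, one argument serves for all $k$, and the nondegenerate principles of [FV94, FFV99], on which [LF08] relies, are not needed.

## 4 Problems with Higher Index Constraints

### 4.1 The index and the constraint qualifications

**Definition 4.1** *The constraint has* index $k\in\{0,1,2,\dots\}$ *if there are $C^1$ functions $h_0=h,h_1,\dots,h_k$ near $x_0$ such that*

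$$\nabla h_j(x)\cdot f(t,x,u)=h_{j+1}(x)\qquad(0\le j<k)\tag{9}$$

*for $x$ near $x_0$, a.e. small $t$ and all $u\in\Omega(t)$, while $\nabla h_k\cdot f$ depends on $u$.*

**Remark 4.2** This is the convention used in [LF08] for the linear case and in the proofs, where $h_j$ is written $h^{(j)}$. Thus $k=0$ is a first order constraint. Read literally, Definition 4.1 of [LF08] gives a number larger by one. Theorem 4.5(b) covers that reading too. The qualifications below involve $h_k$, so they have a meaning only for finite $k$.

Write $\xi=\nabla h_k(x_0)$. Both qualifications of [LF08] are void if $h(x_0)<0$. If $h(x_0)=0$, they require constants $K_u,\epsilon,\delta>0$ and a control function $\tilde u$ such that, for a.e. $t\in[0,\epsilon)$,

$$|f(t,x_0,\tilde u(t))|\le K_u,\qquad|f(t,x_0,\bar u(t))|\le K_u,$$

and, respectively,

$$
\begin{aligned}
&CQ^{*}: &&\xi\cdot[f(t,x_0,\tilde u(t))-f(t,x_0,\bar u(t))]<-\delta,\\
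&CQ^{**}: &&\xi\cdot f(t,x_0,\tilde u(t))<-\delta.
\end{aligned}
$$

The claim of [LF08] is that either qualification yields a multiplier satisfying (6), provided that one of the following holds for some $\tau\in(0,1)$:

- **Case 1:** $h(\bar x(t))<0$ on $(0,\tau]$.
- **Case 2:** $h(\bar x(t))=0$ on $[0,\tau]$.

The linear form of $CQ^*$ comes from [Fon05]. A more recent framework for higher order constraints is due to Karamzin and Pereira [KP23]. The version of it used in [KZCA26] avoids degeneracy by assuming that the constraints are inactive at both endpoints. We know [KP23] through that account and have not compared our results with its full text.

### 4.2 Main Results

**Theorem 4.3** *Let $(\bar x,\bar u)$ be a strong local minimizer of $(P)$. Assume H1–H5, that the constraint has finite index $k$, and that $CQ^*$ or $CQ^{**}$ holds. Then there is an extended multiplier with*

$$\lambda+\mu((0,1])>0\qquad\text{and}\qquad\int_{(0,1]}t^k\,d\mu<\infty.$$

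The theorem does not require Case 1 or Case 2 to hold.

**Corollary 4.4** *If, in addition, $k=0$ or Case 1 holds, then there is a multiplier in the ordinary sense satisfying (6).*

Indeed, $\mu$ is then finite (by (3) in Case 1), so Remark 2.3 applies. What remains of the claim of [LF08] is Case 2 with $k\ge1$, and there it fails.

**Theorem 4.5**

*(a) Let $k\ge1$, and let $\sigma$ be a nonnegative Borel measure on $(0,1]$ with $\int t^k\,d\sigma<\infty$. There is a problem of index $k$, with a global minimizer satisfying H1–H5, $CQ^*$, $CQ^{**}$ and Case 2, for which every extended multiplier has $\mu=\lambda\sigma$. If $\sigma$ is infinite, for instance $d\sigma=dt/t$, then no ordinary multiplier satisfies (6).*

*(b) There is a problem of index $1$ with autonomous polynomial data, and a global minimizer satisfying the same hypotheses, for which no ordinary multiplier satisfies (6). It also satisfies both qualifications under the other reading of the index in Remark 4.2.*

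Since $\sigma$ is arbitrary in (a), the integrability condition in Theorem 4.3 cannot be improved.

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 4.3

We may assume that $f$ is globally $K$-Lipschitz in $x$. To arrange this, compose it with the projection onto a ball about $\bar x(t)$ slightly smaller than the one in H2, and decrease $\epsilon$. Nothing changes near $\bar x$.

**Step 1: outside Case 1, the control $\tilde u$ improves on $\bar u$ at arbitrarily early times.**

In Steps 1–3 we suppose that Case 1 fails. In particular $h(x_0)=0$. Put

$$d(t)=f(t,\bar x(t),\tilde u(t))-f(t,\bar x(t),\bar u(t)),\qquad E=\{t\in[0,\epsilon):\xi\cdot d(t)\le-\delta/2\}.$$

By H2 and the bound $K_u$, there is $D>0$ with $|d|\le D$ a.e. on $[0,\epsilon)$. We claim that

$$|E\cap[0,s]|>0\quad\text{for every }s>0.\tag{10}$$

Under $CQ^*$, almost every small $t$ lies in $E$, because $\bar x(t)\to x_0$.

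Under $CQ^{**}$, suppose that (10) fails. Then, for a.e. small $t$,

$$\frac d{dt}h_k(\bar x(t))=\xi\cdot f(t,x_0,\tilde u(t))-\xi\cdot d(t)+o(1)<-\frac\delta2+o(1).$$

By (9), $h_k\circ\bar x$ is the $k$-th derivative of $h\circ\bar x$, and we have just shown that it is strictly decreasing near $0$. By Rolle's theorem, $h\circ\bar x$ has at most $k+1$ zeros there. Hence Case 1 holds, a contradiction.

**Step 2: using $\tilde u$ for a total time $\theta$ lowers $h$ by a multiple of $\theta t^k$.**

Set $C=De^K$ and $c=\delta/(2^{k+2}k!)$. Choose $\rho>0$, and then $0<\tau<\min\{\epsilon,1\}$, so small that:

- $(\bar x,\bar u)$ is optimal among the admissible processes with $\|x-\bar x\|_\infty\le2\rho$;
- on $B=x_0+3\rho\mathbb B$ we have $|\nabla h_k-\xi|\le\delta/(8C)$, and (9) holds there for a.e. $t\le\tau$;
- $|\bar x(t)-x_0|\le\rho$ on $[0,\tau]$, and $|\xi|KC\tau\le\delta/8$.

For $\alpha\in(0,\tau)$ put $\theta_\alpha=\min\{\rho/C,\ |E\cap[0,\alpha/2]|\}$. This is positive by (10).

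**Lemma 5.1** *Let $(x,u)$ be a process with $u=\bar u$ on $[0,\alpha]$ and $\|x-\bar x\|_\infty\le\rho$. For each $\theta\in[0,\theta_\alpha]$ there is a process $(y,v)$ with $\|y-x\|_\infty\le C\theta$ and*

$$h(y(t))\le0\ \text{ on }[0,\alpha],\qquad h(y(t))\le h(x(t))-c\,\theta t^k\ \text{ on }[\alpha,\tau].$$

*Proof.* Choose $S\subset E\cap[0,\alpha/2]$ with $|S|=\theta$, and write $\ell(t)=|S\cap[0,t]|$. Let $v$ equal $\tilde u$ on $S$ and $u$ elsewhere. Let $y$ be its trajectory from $x_0$, and put $z=y-x$. Since $x=\bar x$ on $[0,\alpha]$,

$$|\dot z-\mathbf 1_S\,d|\le K|z|\quad\text{a.e.},\qquad z(0)=0.$$

Gronwall's inequality gives $|z(t)|\le C\ell(t)\le C\theta$. Hence, for $t\le\tau$, both $x(t)$ and $y(t)$ lie in $B$, and

$$\xi\cdot z(t)\le-\frac\delta2\ell(t)+|\xi|KC\tau\,\ell(t)\le-\frac{3\delta}8\ell(t).$$

Let $\varphi=h\circ y-h\circ x$. By (9), $\varphi^{(j)}=h_j\circ y-h_j\circ x$ on $[0,\tau]$ for $j\le k$, and these functions vanish at $0$. The mean value theorem gives

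$$\varphi^{(k)}(t)\le\xi\cdot z(t)+\frac{\delta}{8C}|z(t)|\le-\frac\delta4\ell(t).$$

Integrating $k$ times, we obtain

$$\varphi(t)\le-\frac{\delta}{4\,k!}\int_{S\cap[0,t]}(t-s)^k\,ds\qquad(0\le t\le\tau).$$

On $[0,\alpha]$ this gives $h(y)\le h(\bar x)\le0$. On $[\alpha,\tau]$ we have $t-s\ge t/2$ for all $s\in S$, so $\varphi(t)\le-c\,\theta t^k$. ∎

**Step 3: the auxiliary problem.**

Let $L$ be a Lipschitz constant for $g$ and $h$ on a ball containing $\bar x([0,1])+2\rho\mathbb B$. Put

$$w(t)=c\,t^k-b\,t^{k+1},\qquad b=(c+LC)/\tau^{k+1}.$$

Then $w(t)\le ct^k$ on $[0,1]$, and $w\le-LC$ on $[\tau,1]$. For $\alpha\in(0,\tau)$ consider

$$
\begin{array}{ll}
(P_\alpha)\quad\text{Minimize} & g(x(1))+LC\theta\\
\phantom{(P_\alpha)\quad}\text{over} & \theta\ge0\text{ and processes }(x,u)\text{ with }u=\bar u\text{ on }[0,\alpha],\\
\phantom{(P_\alpha)\quad}\text{subject to} & h(x(t))-\theta w(t)-\max\{\alpha-t,0\}\le0\quad\text{on }[0,1].
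\end{array}
$$

The triple $(\bar x,\bar u,0)$ is a strong local minimizer of $(P_\alpha)$. To see this, let $(x,u,\theta)$ be admissible for $(P_\alpha)$, with $\|x-\bar x\|_\infty\le\rho$ and $\theta\le\theta_\alpha$. The process $(y,v)$ of Lemma 5.1 satisfies $h(y)\le0$ on $[0,\alpha]$, and

$$h(y)\le\theta\,(w-ct^k)\le0\ \text{ on }[\alpha,\tau],\qquad h(y)\le\theta\,(w+LC)\le0\ \text{ on }[\tau,1].$$

It is therefore admissible for $(P)$, and it lies within $2\rho$ of $\bar x$. Consequently

$$g(\bar x(1))\le g(y(1))\le g(x(1))+LC\theta.$$

Now apply Theorem 2.1, treating $\theta$ as a state with $\dot\theta=0$ and $\theta(0)\in[0,\infty)$. We obtain $(\lambda,\mu,p)$ such that

$$\text{(1), (2), (3), (5) hold},\quad\text{(4) holds a.e. on }[\alpha,1],\quad\operatorname{supp}\mu\subset[\alpha,1],\quad(\lambda,\mu)\ne0.\tag{11}$$

The costate of $\theta$ is a constant $\pi\in N_{[0,\infty)}(0)=(-\infty,0]$. Its terminal condition reads $-\pi+\int w\,d\mu=\lambda LC$. Hence $\int w\,d\mu\le\lambda LC$, which gives

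$$\int t^k\,d\mu\le M\Big(\lambda+\int t^{k+1}\,d\mu\Big).\tag{12}$$

Here $M=\max\{LC,b\}/c$ does not depend on $\alpha$.

**Step 4: (11) and (12) also hold in Case 1.**

Take $\tau$ from Case 1, let $\alpha\in(0,\tau)$, and delete $\theta$ from $(P_\alpha)$. Every admissible process of this problem agrees with $\bar x$ on $[0,\alpha]$, so it is admissible for $(P)$. Thus $(\bar x,\bar u)$ is a strong local minimizer, and Theorem 2.1 gives (11). By (3), $\mu$ is supported in $[\tau,1]$, so (12) holds with $M=1/\tau$.

**Step 5: passage to the limit.**

Take $\alpha_i\downarrow0$, with corresponding $(\lambda_i,\mu_i,p_i)$. By (11) we may normalize so that $\lambda_i+\int t^{k+1}d\mu_i=1$. By (12), the measures $\nu_i=t^k\mu_i$ then have mass at most $M$. Along a subsequence, $\lambda_i\to\lambda$ and $\nu_i\to\nu$ weakly\* on $[0,1]$, so that

$$\lambda+\int t\,d\nu=1.$$

Define $\mu=t^{-k}\nu$ on $(0,1]$. Then $\lambda+\mu((0,1])>0$ and $\int t^kd\mu\le M$. Condition (3) holds because the contact set is closed. It remains to check (1), (2) and (4).

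Write $q_i$ in the form (8), with arcs $r_i$. For $\beta>0$ we have $\mu_i([\beta,1])\le M\beta^{-k}$. The values $r_i(1)$ are bounded by (2), and $|\dot r_i|\le K|q_i|$ by (7). By Gronwall's inequality, the $r_i$ are uniformly bounded and uniformly Lipschitz on $[\beta,1]$. Along a diagonal subsequence, $r_i\to r$ uniformly and $\dot r_i\to\dot r$ weakly in $L^2$ on every $[\beta,1]$.

Define $q$ by (8). If $t\in(0,1)$ is not an atom of $\nu$, then

$$q_i(t)=r_i(t)-\int_{[t,1]}s^{-k}\,\nabla h(\bar x(s))\,d\nu_i(s)\longrightarrow q(t).$$

Thus $q_i\to q$ a.e., and (4) passes to the limit. So does (2), since $r_i(1)\to r(1)$ and $\partial g(\bar x(1))$ is compact.

Finally, (7) shows that the distance from $-\dot r_i(t)$ to the closed convex set $F(t,q(t))$ tends to $0$ for a.e. $t$. By Mazur's lemma, suitable convex combinations of the tails of $(\dot r_i)$ converge to $\dot r$ a.e. on $[\beta,1]$. Hence $-\dot r(t)\in F(t,q(t))$ a.e., which is (1). ∎

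### 5.2 Proof of Theorem 4.5

**(a)** The function

$$a(t)=\frac1{k!}\int_{(t,1]}(s-t)^k\,d\sigma(s)$$

is continuous on $[0,1]$, by dominated convergence. Take $x(0)=0\in\mathbb R^{k+2}$, $\Omega=[-1,1]$, $h(x)=x_1$, $g(x)=x_{k+2}$ and

$$\dot x_j=x_{j+1}\ \ (1\le j\le k),\qquad\dot x_{k+1}=u,\qquad\dot x_{k+2}=-a(t)u.$$

Since $x_1(s)=\frac1{k!}\int_0^s(s-t)^ku(t)\,dt$, Fubini's theorem gives $g(x(1))=-\int x_1\,d\sigma$. This is nonnegative for admissible processes, so $\bar u=0$, $\bar x=0$ is a global minimizer.

H1–H5 and Case 2 hold. The index is $k$, with $h_j=x_{j+1}$. Both qualifications hold with $\tilde u=-1$ and $\delta=1/2$.

For any extended multiplier, (1), (2) and (8) give, for $0<t<1$,

$$q_{k+2}(t)=-\lambda,\qquad q_1(t)=-\mu([t,1]),\qquad q_{j+1}(t)=\int_t^1q_j(s)\,ds\quad(1\le j\le k).$$

As $\bar u$ is interior to $\Omega$, condition (4) gives $q_{k+1}+\lambda a=0$. Explicitly,

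$$\int_{[t,1]}(s-t)^k\,d\mu(s)=\lambda\int_{[t,1]}(s-t)^k\,d\sigma(s)\qquad(0<t<1).$$

Differentiating $k$ times gives $\mu([t,1])=\lambda\sigma([t,1])$ for a.e. $t$. By left continuity this holds for all $t\in(0,1]$, so $\mu=\lambda\sigma$.

An ordinary multiplier restricts to an extended one with $\mu$ finite. If $\sigma$ is infinite, this forces $\lambda=0$ and $\mu((0,1])=0$.

**(b)** Take $x(0)=0\in\mathbb R^4$, $\Omega=[-2,2]$, $h(x)=x_1$, $g(x)=x_4-x_2-\frac23x_1$ and

$$\dot x_1=x_2,\qquad\dot x_2=u^3-x_3-x_2,\qquad\dot x_3=1,\qquad\dot x_4=\tfrac34u^4.$$

Let $\bar u(t)=a(t)$, where now $a(t)=t^{1/3}$. Then $\bar x_1=\bar x_2=0$, so Case 2 holds, as do H1–H5.

*Qualifications.* The index is $1$, with $h_1=x_2$ and $\xi\cdot f(t,x_0,u)=u^3$. Both qualifications hold with $\tilde u=-1$. Under the other reading the index is $2$, with $h^{(2)}=u^3-x_3-x_2$ and $h^{(2)}_x\cdot f(t,x_0,u)=-u^3-1$. Both then hold with $\tilde u=2$.

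*Optimality.* The function $u\mapsto\frac34u^4-au^3$ has derivative $3u^2(u-a)$, so it is minimized at $u=a$. Moreover $u^3-a^3=\dot x_2+x_2$. For every admissible process, two integrations by parts give

$$x_4(1)-\bar x_4(1)\ge\int_0^1a\,(\dot x_2+x_2)\,dt=x_2(1)+\tfrac23x_1(1)-\int_0^1(\dot a-\ddot a)\,x_1\,dt.$$

The integrals converge, and the boundary terms at $0$ vanish, because $x_2=O(t)$ and $x_1=O(t^2)$. Since $\dot a-\ddot a>0$ and $x_1\le0$, we conclude that $g(x(1))\ge g(\bar x(1))$.

*Multipliers.* For an ordinary multiplier, $q$ is bounded, $q_2=p_2$ and $-\dot p_2=q_1-q_2$. Thus $q_2$ is Lipschitz on $[0,1]$. Also $q_4=-\lambda$, so stationarity at the interior maximum in (4) gives

$$q_2(t)=\lambda t^{1/3}.$$

This is Lipschitz only if $\lambda=0$. The opposite sign in (2) gives $q_2=-\lambda t^{1/3}$ and the same conclusion. Hence $q_2=0$, and therefore $q_1=0$ a.e. Since $p_1$ is constant and $q_1(1)=0$, we have $q_1(t)=-\mu([t,1])$ for $t<1$. It follows that $\lambda+\mu((0,1])=0$. ∎
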